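# How Much Does Switching the Input Save in Recovering a Physical Law?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Liu showed that recovering a Lipschitz field on a $d$-dimensional state–action domain from noisy state readouts costs $\Theta(\varepsilon^{-(d+4)/2})$ at squared error $\varepsilon$, provided the input is constant during each episode. They left input waveforms, smoother fields, and partial observations open. We determine the minimax cost for every limit on input switching and every Hölder smoothness $\beta\ge1$. With at most $S$ constant input pieces per episode, the cost is of order $\varepsilon^{-1-(d+2)/(2\beta)}/\min\{S,\varepsilon^{-1/(2\beta)}\}$. For Lipschitz fields, switching therefore lowers the exponent to $(d+3)/2$, and neither arbitrary waveforms nor feedback from the readouts can lower it further. The bounds have no logarithmic gap and match in the noise level, the size of the field, and its Lipschitz constant. The design alternates at random between short input patterns that the current model predicts to be equivalent. For Lipschitz mechanical systems, the same trade-off holds when only positions are measured.

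## 1. Introduction

A state reading reflects everything that has happened since the system was prepared. An experimenter may therefore hope to learn about many parts of a dynamical law from one reading. Whether this is possible depends on how freely the input can be changed along the way. This report computes the value of that freedom.

Consider a cart whose speed $F(x,u)$ depends in an unknown Lipschitz way on its position $x$ and a throttle setting $u$. Under a fixed throttle, a slightly fast stretch of track followed by a slightly slow one can leave the later motion unchanged. A long run then says nothing about either stretch. If the throttle is changed between them, the cancellation can be broken. Different switching patterns make the final position report different combinations of the local speeds. For this cart, squared error $\varepsilon$ costs order $\varepsilon^{-3}$ with a fixed throttle and $\varepsilon^{-2}$ with a speed sensor. We show that it costs order $\varepsilon^{-5/2}$ with a position sensor and a switched throttle.

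The closest result is Theorem 6.1 of Yuan and Liu (2026), whose acquisition model we use. It treats Lipschitz fields, full-state readouts, and constant inputs under adaptive experiment selection. The constant-input exponent for smoother fields comes from Schötz (2026) and Schötz and Siebel (2026), who study uncontrolled equations under prescribed designs. Henneuse (2025) considers random initial states, and Yi, Balakrishnan, and Mena (2026) compare snapshots with noiseless trajectories. None of these models lets the learner vary an input within an episode. Input design has been analyzed for parametric systems, including linear filters (Tu et al., 2017) and dynamics linear in known features (Mania et al., 2022).

The benefit of measuring combinations is the principle of weighing designs (Hotelling, 1944). Correlating a response with random signs is the device of simultaneous perturbation (Spall, 1992). Neither applies directly to an unknown nonlinear flow. Changing the input changes the states that are visited, and each local effect is distorted by the remaining motion. For a Lipschitz field, that distortion need not even be differentiable. The main work of this report is a design that overcomes both effects.

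Section 2 fixes the model. Section 3 states the cost theorem, and Section 4 explains the design that attains it. Section 5 treats position readouts, and Section 6 discusses limitations. The appendices contain the proofs.

## 2. Problem Formulation

Let $p\ge1$, $q\ge0$, and $d=p+q$. The state $x\in\mathbb R^p$ follows $\dot x=F(x,u)$ with input $u\in[0,1]^q$. Fix $\beta\ge1$ and put $r=\lceil\beta\rceil-1$. For a convex set $\Omega$, let $\mathcal H(\Omega)$ consist of the $r$ times continuously differentiable maps $G:\Omega\to\mathbb R^p$ with
$$
\|D^jG\|\le1\quad(0\le j\le r),\qquad \|D^rG(z)-D^rG(z')\|\le|z-z'|^{\beta-r}.
$$
Vectors carry the Euclidean norm and derivatives the operator norm. For $L,M>0$, the law belongs to
$$
\mathcal F^\beta_{L,M}=\bigl\{z\mapsto MG(Lz/M):\ G\in\mathcal H(\mathbb R^p\times[0,L/M]^q)\bigr\}.
$$
For $\beta=1$ these are exactly the $L$-Lipschitz fields bounded by $M$, the class of Yuan and Liu.

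Fix $S\in\{1,2,\ldots,\infty\}$. An episode resets the state exactly to a chosen point of $[0,1]^p$ and applies a piecewise constant input with at most $S$ pieces. The value $S=\infty$ permits any finite number. The state is read at times $0<t_1<\dots<t_k$ with independent $N(0,\sigma^2I_p)$ errors. The episode costs
$$
c_{\rm r}+k+c_{\rm t}t_k+c_{\rm s}\cdot(\text{number of switches}),\qquad c_{\rm r},c_{\rm t},c_{\rm s}\ge0.
$$
The catalog of Yuan and Liu is the case $S=1$.

A procedure chooses episodes sequentially, possibly at random, and returns a field $\widehat F$. It has budget $B$ if its total cost is at most $B$ on every run. Let $B_S^\star(\varepsilon)$ be the infimum of the budgets of procedures with
$$
\sup_{F\in\mathcal F^\beta_{L,M}}\ \mathbb E_F\int_{[0,1]^d}|\widehat F-F|^2\le\varepsilon .
$$

## 3. The Experimental Cost of a Law under Switching

Define a resolution and a saturation level by
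$$
\ell=\Bigl(\frac{\sqrt\varepsilon}{M}\Bigr)^{1/\beta},\qquad
S_\varepsilon=\begin{cases}\min\{1,L/M\}/\ell,&q\ge1,\\ 1,&q=0.\end{cases}
$$

**Theorem 3.1 (Minimax cost with switching).** *There are $c_1,c_2>0$, depending only on $p,q,\beta$, with the following property. For all $L,M,\sigma>0$ and $c_{\rm r},c_{\rm t},c_{\rm s}\ge0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $S\in\{1,2,\ldots,\infty\}$,*
$$
c_1\,\frac{\sigma^2M^2}{\varepsilon}\,\frac{(L/(M\ell))^{d+2}}{\min\{S,S_\varepsilon\}}
\ \le\ B_S^\star(\varepsilon)\ \le\
c_2\,\frac{\sigma^2M^2}{\varepsilon}\,\frac{(L/(M\ell))^{d+2}}{\min\{S,S_\varepsilon\}} .
$$
*The lower bound still holds if inputs, readout times, and stopping within an episode depend on earlier paid readouts. For $S=\infty$ it also holds for arbitrary measurable inputs.*

Setting $\beta=1$ gives the comparison with the earlier theorem.

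**Corollary 3.2 (Lipschitz fields).** *For $\beta=1$, $q\ge1$, and $\varepsilon\le\varepsilon_0$, up to factors depending only on $p,q$,*
$$
B_S^\star(\varepsilon)\asymp\frac{\sigma^2L^{d+2}M^2\varepsilon^{-(d+4)/2}}{\min\{S,\ \min\{L,M\}/\sqrt\varepsilon\}},\qquad
B_\infty^\star(\varepsilon)\asymp\sigma^2L^{d+1}M\max\{L,M\}\,\varepsilon^{-(d+3)/2}.
$$

The cost thus falls in inverse proportion to the number of input pieces until that number reaches $S_\varepsilon$. At $S=1$, the theorem also removes the factor $1+c_{\rm r}+c_{\rm t}$ between the two bounds of Yuan and Liu. That removal uses closely spaced readouts, which their catalog permits. The improved exponent does not depend on them. When $c_{\rm s}=0$, giving each readout its own episode multiplies the upper bound by at most $1+c_{\rm r}+c_{\rm t}/L$.

The lower bound builds on their crossing-time symmetry. Perturbations are arranged in layers across a drift, and a layer crossed under a constant input leaves no trace. A readout can therefore depend only on layers that contain the reset, a switch, or the readout itself. There are at most $S+1$ of these. We also make the drift vanish on regularly spaced walls, so that no trajectory meets more than order $S_\varepsilon$ layers. Appendix D gives the proof.

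## 4. From Balanced Inputs to Recovered Laws

The upper bound improves an existing model in rounds. Each round first measures the field directly at some randomly chosen *reference inputs*. To examine another input $u$, it builds two short input patterns at each state. One uses $u$ together with the references, and the other uses references only. Their durations are balanced so that the current model predicts nearly the same displacement for both.

An episode chains many such steps, choosing a pattern by a fair coin at each one, and reads the final state. Since the patterns are balanced, the predicted path does not depend on the coins. The correlation between the reading and one coin is then proportional to the model's error at the corresponding state. The unknown flow distorts this correlation by only a small fraction of that error, so a round reduces the error by a fixed factor.

The predicted path must satisfy two requirements. Its velocity must lie well inside the convex hull of the reference velocities, to leave room for balancing. It must also be Lipschitz in the state, so that paths cover the domain evenly. The hull can be arbitrarily thin, and its dimension can vary with the state. Both requirements can nevertheless be met.

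**Proposition 4.1 (A central Lipschitz drift).** *There are $\eta\in(0,1)$ and $\Gamma<\infty$, depending only on $p$, with the following property. If $g_1,\ldots,g_m:\mathbb R^p\to\mathbb R^p$ are $1$-Lipschitz and $V(x)=\operatorname{conv}\{g_1(x),\ldots,g_m(x)\}$, then some $\Gamma$-Lipschitz map $b$ satisfies*
$$
b(x)+\eta\,(V(x)-V(x))\subseteq V(x)\qquad\text{for all }x\in\mathbb R^p.
$$

Appendix B derives this from the selection theorem of Fefferman and Shvartsman (2018).

A few state–input pairs cannot be balanced by the sampled references. At those pairs, a round makes no correction. Early rounds are cheap and can afford many references, so the pairs left with large errors are very rare. This schedule is what avoids a logarithmic factor. Appendix C gives the construction and its analysis.

## 5. What Positions Alone Can Reveal

Let $p=2p_0$ and $x=(y,v)\in\mathbb R^{p_0}\times\mathbb R^{p_0}$. Consider
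$$
\dot y=v,\qquad \dot v=f(y,v,u),
$$
where the unknown force $f$ is $L$-Lipschitz and bounded by $M$. Resets still prescribe $x\in[0,1]^p$, but a readout returns only $y+N(0,\sigma^2I_{p_0})$. Take $c_{\rm s}=0$. Let $B^\star_{{\rm pos},S}(\varepsilon)$ be the least budget for estimating $f$ with integrated squared error $\varepsilon$ on $[0,1]^d$.

**Theorem 5.1 (Position readouts).** *For all sufficiently small $\varepsilon$ and every $S$,*
$$
B^\star_{{\rm pos},S}(\varepsilon)\asymp
\begin{cases}\varepsilon^{-(d+4)/2}/\min\{S,\varepsilon^{-1/2}\},&q\ge1,\\ \varepsilon^{-(d+4)/2},&q=0.\end{cases}
$$
*The constants and the range of $\varepsilon$ depend only on $p,q,L,M,\sigma,c_{\rm r},c_{\rm t}$.*

Taking second differences of positions would cost order $\varepsilon^{-(d+6)/2}$. The theorem shows that the second differentiation need not be paid for. Letting the system run for a fixed time converts a velocity error into a position error of the same order. The conversion depends on the unknown force, but a balanced comparison tolerates this. Appendix E gives the proof.

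## 6. Consequences and Scope

The exponent $(d+4)/2$ reflects a restriction on the actuator as well as on the sensor. Order $S_\varepsilon$ input pieces per episode are necessary and sufficient to reach the unrestricted cost. Inputs fixed before each episode already attain it.

The design uses $O(\log(1/\varepsilon))$ adaptive rounds, and we do not know whether a nonadaptive design can match it. It assumes exact resets and instantaneous switching with no minimum dwell time. Its constants can grow rapidly with $p$, and its computation is not charged. Theorem 5.1 covers Lipschitz forces only and does not determine the dependence on $L$, $M$, and $\sigma$.

## Appendix A. Normalization and Constant-Input Estimates

Put $R=L/M$. Multiply states and inputs by $R$, and time by $L$. The field then lies in $\mathcal H(\mathbb R^p\times[0,R]^q)$, resets lie in $Q=[0,R]^p$, and the noise level is $\varsigma=R\sigma$. The target is root-mean-square error $h=\sqrt\varepsilon/M=\ell^\beta$ under the uniform probability measure on $[0,R]^d$. Write
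$$
R_0=\min\{1,R\},\qquad \bar c=1+c_{\rm r}+c_{\rm t}/L+c_{\rm s},\qquad
\mathcal N=\frac{R^d}{h^2\ell^{d+2}\min\{S,S_\varepsilon\}} .
$$
Theorem 3.1 asserts that $B_S^\star\asymp\varsigma^2\mathcal N$.

In Appendices A–D, the constants $c$, $C$, and those in $O(\cdot)$ depend only on $p,q,\beta$. We write $\mathcal H=\mathcal H(\mathbb R^p)$ and $f_u=F(\cdot,u)\in\mathcal H$. Members of $\mathcal H$ are $1$-Lipschitz and bounded by $1$.

We allow several independent readouts at the final instant of an episode. The end of Appendix C removes this convention.

**Lemma A.1.** *Let $f,g\in\mathcal H$, $e=f-g$, and $0<\lambda\le1$.*

*(i) If $P$ is a cube with side in $[\lambda/2,\lambda]$ and $P^+$ is its closed $\lambda$-neighborhood, then*
$$
\sup_{P^+}|e|+\lambda\operatorname{Lip}(e|_{P^+})\le C\Bigl(\lambda^\beta+\frac1{|P|}\int_P|e|\Bigr).
$$

*(ii) For all $x,y,\delta\in\mathbb R^p$,*
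$$
|f(x+\delta)-f(x)-f(y+\delta)+f(y)|\le2|\delta|\lambda^{-1}(\lambda^\beta+|x-y|).
$$

*Proof.* Let $T$ be the degree-$r$ Taylor polynomial of $e$ at the center of $P$. On $P^+$ we have $|e-T|\le C\lambda^\beta$ and $\operatorname{Lip}(e-T)\le C\lambda^{\beta-1}$. After rescaling $P$ to unit size, equivalence of norms on polynomials of degree at most $r$ gives (i).

The left side of (ii) is at most $2|\delta||x-y|^{\min\{\beta-1,1\}}$. If $\beta\le2$ and $|x-y|\le\lambda$, the last factor is at most $\lambda^{\beta-1}$. Otherwise it is at most $|x-y|/\lambda$. ∎

Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. We measure errors by their excess over a threshold:
$$
\Phi_H(e)=\bigl\|(|e|-H)_+\bigr\|_Q,\qquad\text{so that}\qquad \Phi_{H+H'}(e+e')\le\Phi_H(e)+\Phi_{H'}(e').
$$
Fix an enumerated countable set $\mathcal H_0\subset\mathcal H$ that is dense for uniform convergence on $Q$. Given a raw estimate $\tilde f\in L^2(Q)$ of $f\in\mathcal H$, *fitting with threshold $H$ and slack $s$* means choosing the first $g\in\mathcal H_0$ with $\Phi_H(g-\tilde f)\le\inf_{g'\in\mathcal H_0}\Phi_H(g'-\tilde f)+s$. This choice is measurable and satisfies
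$$
\Phi_{2H}(g-f)\le2\Phi_H(\tilde f-f)+s. \tag{A.1}
$$
Because $\mathcal H_0$ is countable, later choices that depend only on fitted fields are also measurable.

The next lemma is a version of the short-trajectory estimator of Schötz (2026).

**Lemma A.2.** *Let $0<\lambda\le R_0$ and $0<s\le H=\lambda^\beta$. For any input $u$, episodes with constant input $u$ produce $g\in\mathcal H_0$ with $\mathbb E\Phi_H(g-f_u)^2\le s^2$, at cost at most*
$$
C\Bigl(\frac R\lambda\Bigr)^p\Bigl(\bar c+\frac{\varsigma^2\log(\mathrm eH/s)}{H^2\lambda^2}\Bigr).
$$

*Proof.* Put $t=c\lambda$ with $c\le1/(r+1)$. A trajectory $X$ of $f_u$ has an $(r+1)$st derivative that is $(\beta-r)$-Hölder on $[0,1]$ with constant $C$. Choose weights $w_0,\ldots,w_{r+1}$ with $\sum_iw_iT(i)=T'(0)$ for all polynomials $T$ of degree at most $r+1$. Taylor's theorem gives
$$
t^{-1}\sum_iw_iX(it)=f_u(X(0))+O(t^\beta).
$$

Partition $Q$ into equal cubes with side in $[t/2,t]$. In each cube place a tensor grid of $(r+1)^p$ interior nodes, in a fixed pattern. Reset to each node, estimate each $X(it)$ with $i\ge1$ by $\nu$ readouts, and apply the formula. Interpolate within each cube by a polynomial of degree $r$ in each variable.

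At every point, the resulting $\tilde f$ has bias at most $Ct^\beta\le H/4$ when $c$ is small. Its Gaussian error $\xi$ satisfies $\mathbb P(|\xi|>y)\le2\exp(-y^2/\upsilon^2)$ with $\upsilon^2=C\varsigma^2/(\nu t^2)$. Hence
$$
\mathbb E(|\xi|-H/4)_+^2\le2\upsilon^2\exp\Bigl(-\frac{H^2}{16\upsilon^2}\Bigr)\le\frac{s^2}{16}
\quad\text{if}\quad \upsilon^2\le\frac{H^2}{32\log(\mathrm eH/s)}. \tag{A.2}
$$
Take the least such $\nu$, and fit with threshold $H/2$ and slack $s/2$. The error bound follows from (A.1). There are at most $C(R/\lambda)^p$ episodes, each of duration at most one and with $\nu$ readouts. ∎

## Appendix B. Construction of the Central Drift

We use two published facts.

* **Centroids** (Bonnesen and Fenchel, 1934). Let $V\subset\mathbb R^p$ be nonempty, compact, and convex, and let $y$ be its centroid within its affine hull. Every affine function $\phi$ satisfies $\phi(y)-\min_V\phi\ge(\max_V\phi-\min_V\phi)/(p+1)$.
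* **Finiteness principle** (Fefferman and Shvartsman, 2018, Theorem 1.1). Assign a nonempty compact convex subset of $\mathbb R^p$ to each point of a metric space. If every restriction to at most $2^p$ points has a $\Lambda$-Lipschitz selection, then there is a global $C_p\Lambda$-Lipschitz selection, where $C_p$ depends only on $p$.

*Proof of Proposition 4.1.* For compact convex $V$ and $0<\eta\le1$, let $V_\eta=\{y:y+\eta(V-V)\subseteq V\}$. This is a compact convex subset of $V$, decreasing in $\eta$. By separation, $y\in V_\eta$ exactly when $\phi(y)\ge\eta\max_V\phi$ for all affine $\phi$ with $\min_V\phi=0$. In particular, the centroid belongs to $V_{1/(p+1)}$.

Suppose $y\in V_\eta$ and $V'$ is a compact convex set within Hausdorff distance $\delta$ of $V$. We claim that some point of $V'_{\eta/(2p+2)}$ lies within $\delta$ of $y$. Let $y'$ be the centroid of the nonempty set $W=V'\cap\overline B(y,\delta)$. Take an affine $\phi$ with $\min_{V'}\phi=0$, maximized over $V'$ at $z'$.

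Choose $z\in V$ within $\delta$ of $z'$. The point $z_1=y+\eta(y-z)$ lies in $V$, so some $z_1'\in V'$ is within $\delta$ of it. Since $y=(z_1+\eta z)/(1+\eta)$, the point $(z_1'+\eta z')/(1+\eta)$ lies in $W$. Therefore $\max_W\phi\ge\eta\phi(z')/2$. As $\phi\ge0$ on $W$, the centroid inequality gives
$$
\phi(y')\ge\frac{\max_W\phi}{p+1}\ge\frac{\eta}{2p+2}\max_{V'}\phi,
$$
which proves the claim.

The map $x\mapsto V(x)$ is $1$-Lipschitz in Hausdorff distance. Given at most $2^p$ points of $\mathbb R^p$, take a minimum spanning tree. Select the centroid at its root and propagate along the edges using the claim. All selected values lie in the respective sets $V(x)_\eta$ with $\eta=(2p+2)^{-2^p}$. Each edge on the tree path between $x$ and $x'$ has length at most $|x-x'|$, so the selection is $2^p$-Lipschitz. Apply the finiteness principle to $x\mapsto V(x)_\eta$. ∎

## Appendix C. Proof of the Upper Bound

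For a finite set $\mathcal U$ of inputs and random estimates $g=(g_u)_{u\in\mathcal U}$ in $\mathcal H_0$, put
$$
\mathcal E_H(g)^2=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\mathbb E\,\Phi_H(g_u-f_u)^2 .
$$

**Proposition C.1 (One round).** *There are $C_0\ge1$ and $\kappa_0\in(0,1/2]$, depending only on $p,\beta$, with the following property. Let $S\ge p+3$, let $\kappa\le\kappa_0$ be the reciprocal of an integer, and let $0<\lambda\le R_0$ and $0<s\le H=\lambda^\beta$. Given $g$, further experiments produce estimates $g'$ in $\mathcal H_0$ with*
$$
\mathcal E_{C_0\kappa H}(g')\le C_0\bigl(\mathcal E_H(g)+s\bigr).
$$
*With $C_\kappa$ depending only on $p,\beta,\kappa$, their cost on every run is at most*
$$
C_\kappa(\varsigma^2+\bar cH)\frac{R^p}{s^2\lambda^{p+2}}
\Bigl[\log\frac{\mathrm eH}s+\frac{|\mathcal U|}{\min\{S,R_0/\lambda\}}\Bigr]. \tag{C.1}
$$

*Proof.* Constants without the subscript $\kappa$ do not depend on $\kappa$. Set
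$$
\tau=\kappa\lambda,\qquad K=\Bigl\lfloor\min\Bigl\{\frac S{p+3},\frac{R_0}\lambda\Bigr\}\Bigr\rfloor\ge1,\qquad m=\lceil H^2/s^2\rceil .
$$
Then $K\tau\le\kappa R_0$ and $H\le\lambda\le1$. Partition $Q$ into equal *coarse cubes* with side in $[\lambda/2,\lambda]$. Divide each into $\kappa^{-p}$ equal *cells*, whose sides then lie in $[\tau/2,\tau]$.

**Step 1: references.** Draw $u_1,\ldots,u_m$ independently and uniformly from $\mathcal U$, and write $f_i=f_{u_i}$. Apply Lemma A.2 to each, with $(\kappa H,\kappa s/\sqrt m)$ in place of $(H,s)$. Call the resulting estimates $g_1,\ldots,g_m$. Put $e_i=f_i-g_i$ and $e_*=\max_{1\le i\le m}|e_i|$. Summing over $i$ gives
$$
\mathbb E\,\Phi_{\kappa H}(e_*)^2\le s^2. \tag{C.2}
$$
Let $V$ and $b$ be given by Proposition 4.1 for $g_1,\ldots,g_m$. Since $b(x)\in V(x)$, we have $|b|\le1$.

Steps 2–5 are carried out for each $u_0\in\mathcal U$, conditionally on $g$ and on Step 1. Write $f_0=f_{u_0}$, $g_0=g_{u_0}$, and $e_0=f_0-g_0$. For the analysis only, define
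$$
\zeta=(|e_0|-H)_++(e_*-\kappa H)_+,\qquad E=H+\bar\zeta,
$$
where $\bar\zeta(x)$ is the average of $\zeta$ over the coarse cube containing $x$. Then $\|\bar\zeta\|_Q\le\|\zeta\|_Q$. By Lemma A.1(i), there is $C_1=C_1(p,\beta)$ such that, on the $\lambda$-neighborhood of that cube,
$$
|e_i|\le C_1E(x),\qquad \operatorname{Lip}(e_i)\le C_1E(x)/\lambda\qquad(0\le i\le m). \tag{C.3}
$$

**Step 2: balanced patterns.** Call $w\in\mathbb R^m$ *admissible* if $\sum_iw_i=1$ and $\sum_i|w_i|\le p+1$. A cell $A$ with center $z$ is *active* if some admissible $w$ satisfies
$$
\Bigl|g_0(z)-\sum_{i=1}^mw_ig_i(z)\Bigr|\le2(p+2)C_1H .
$$
This condition involves only known quantities.

For an active cell put $y=\sum_iw_ig_i(z)$ and $\theta=\eta/(2p+2)$. The set $V(z)-V(z)$ is symmetric and convex, so $y-b(z)\in(p+1)(V(z)-V(z))$. Proposition 4.1 gives
$$
b':=b(z)-\frac\theta{1-\theta}(y-b(z))\in V(z),\qquad\text{and}\qquad \theta y+(1-\theta)b'=b(z).
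$$
By Carathéodory's theorem, each of $b(z)$ and $b'$ is a convex combination of at most $p+1$ of $g_1(z),\ldots,g_m(z)$.

Define two probability vectors on $\{0,\ldots,m\}$. The vector $\alpha^{A,-}$ is the combination representing $b(z)$. The vector $\alpha^{A,+}$ gives weight $\theta$ to index $0$ and weight $1-\theta$ to the combination representing $b'$. For an inactive cell, let both vectors be the combination representing $b(z)$. In all cases at most $p+2$ weights are nonzero, and
$$
\Bigl|\sum_{i=0}^m\alpha_i^{A,\pm}g_i(x)-b(x)\Bigr|\le C(H+\tau)\le C\lambda\qquad(x\in A). \tag{C.4}
$$
*Playing* $\alpha$ means applying $u_i$ for time $\alpha_i\tau$, in increasing order of $i$.

**Step 3: paths and coverage.** Let $\Psi=\mathrm{id}+\tau b$. For $x_0\in Q$, put $x_k=\Psi^k(x_0)$, and let $n=n(x_0)$ be the largest $n\le K$ with $x_0,\ldots,x_{n-1}\in Q$. For small $\kappa_0$, $\Psi$ is a bi-Lipschitz bijection of $\mathbb R^p$, and each $\Psi^k$ with $k\le K$ changes volumes by a factor in $[1/2,2]$.

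Let $\pi$ be the measure on $Q$ with density $\varpi=1/K+\mathbf 1_{Q\setminus\Psi(Q)}$. Points of $Q\setminus\Psi(Q)$ lie within $\tau$ of $\partial Q$. Since $K\tau\le R$, the total mass satisfies $|\pi|\le CR^p/K$. Define the occupation measure
$$
\mu(A)=\int\sum_{k<n}\mathbf 1_A(x_k)\,d\pi(x_0).
$$
For $y\in Q$, let $j\le K$ be maximal with $y,\Psi^{-1}y,\ldots,\Psi^{-(j-1)}y\in Q$. Then
$$
\sum_{k<j}\varpi(\Psi^{-k}y)=\frac jK+\mathbf 1\{\Psi^{-j}y\notin Q\}\in[1,2].
$$
Changing variables in each term of $\mu$ therefore gives
$$
\tfrac12\,\mathrm{Leb}\le\mu\le4\,\mathrm{Leb}\quad\text{on }Q. \tag{C.5}
$$

An episode draws $x_0\sim\pi/|\pi|$ and independent fair signs $\gamma_0,\ldots,\gamma_{n-1}$. It resets to $x_0$. At step $k$ it plays $\alpha^{A,\gamma_k}$, where $A$ is the cell containing $x_k$. This uses at most $(p+2)K\le S-1$ pieces.

**Step 4: the effect of one sign.** Let $i(t)$ be the index played at time $t$. The true and model trajectories start at $x_0$ and solve $\dot X=f_{i(t)}(X)$ and $\dot Y=g_{i(t)}(Y)$. By (C.4),
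$$
Y((k+1)\tau)-Y(k\tau)=\tau b(x_k)+O\bigl(\tau\lambda+\tau|Y(k\tau)-x_k|\bigr). \tag{C.6}
$$
The discrete Gronwall inequality gives $|Y(k\tau)-x_k|\le CK\tau\lambda$. Hence, for every sign sequence and small $\kappa_0$,
$$
|Y(t)-x_k|\le C\kappa\lambda\le\lambda\qquad(k\tau\le t\le(k+1)\tau).
$$
Thus (C.3) applies along $Y$ during step $k$, with $x=x_k$.

Put $\Delta=X-Y$ and $I=\tau\sum_{k<n}E(x_k)$. Since $|\dot\Delta-e_{i(t)}(Y)|\le|\Delta|$, Gronwall's inequality gives $\sup_t|\Delta|\le CI$. If $\alpha$ is played at step $k$, it follows that
$$
\Delta((k+1)\tau)-\Delta(k\tau)=\tau\sum_i\alpha_ie_i(x_k)+O\bigl(\tau(\kappa E(x_k)+I)\bigr). \tag{C.7}
$$

Suppose $x_k$ lies in an active cell. Fix all other signs, and mark the two values of $\gamma_k$ by superscripts $\pm$. Put $W_k=\Delta^+-\Delta^-$ and $\delta=Y^+-Y^-$. Both vanish until time $k\tau$. By (C.7),
$$
W_k((k+1)\tau)=\theta\tau e_0(x_k)+O\bigl(\tau(e_*(x_k)+\kappa E(x_k)+I)\bigr).
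$$
In particular, its norm is at most $C\tau(E(x_k)+I)$. By (C.6), $|\delta((k+1)\tau)|\le C\tau\lambda$. The later inputs agree, so $|\delta|\le C\tau\lambda$ from then on.

During a later step $j$, write $f,g,e$ for the fields being played. Then
$$
\begin{aligned}
\dot W_k={}&\bigl[f(X^+)-f(X^-+\delta)\bigr]+\bigl[e(Y^+)-e(Y^-)\bigr]\\
&+\bigl[f(X^-+\delta)-f(X^-)-f(Y^-+\delta)+f(Y^-)\bigr].
\end{aligned}
$$
The first bracket has norm at most $|W_k|$. The second is at most $C\tau E(x_j)$ by (C.3). The third is at most $C\tau(H+I)$ by Lemma A.1(ii). The remaining time is at most $\kappa$, so Gronwall's inequality gives
$$
|W_k(n\tau)-W_k((k+1)\tau)|\le C\kappa|W_k((k+1)\tau)|+C\tau I\le C\tau(\kappa E(x_k)+I).
$$

Let $\Xi(x_0)=K^{-1}\sum_{k<n}\bar\zeta(x_k)$, so that $I\le\kappa(H+\Xi)$. Using $e_*\le\kappa H+\zeta$, we conclude that
$$
\Bigl|\frac{W_k(n\tau)}{\theta\tau}-e_0(x_k)\Bigr|\le C\bigl(\kappa H+\zeta(x_k)+\bar\zeta(x_k)+\Xi(x_0)\bigr). \tag{C.8}
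$$
Cauchy–Schwarz and (C.5) also give
$$
K\int\Xi^2\,d\pi\le\int\bar\zeta^2\,d\mu\le4R^p\|\zeta\|_Q^2. \tag{C.9}
$$

**Step 5: estimating the correction.** Run $N$ independent episodes, each with $\nu$ readouts at time $n\tau$, where
$$
N=\Bigl\lceil\frac{R^pH^2}{K\tau^{p+2}s^2}\Bigr\rceil,\qquad \nu=\lceil\varsigma^2/H^2\rceil .
$$
The quantity inside the first ceiling is at least one. Let $Z$ be an episode's mean readout minus the known vector $Y(n\tau)$. For an active cell $A$, let $\hat e_A$ be the average over episodes of
$$
\frac{2|\pi|}{\theta\tau\mu(A)}\,Z\sum_{k<n}\gamma_k\mathbf 1_A(x_k).
$$
Set $\tilde f=g_0+\hat e_A$ on active cells and $\tilde f=g_0$ elsewhere. Write $\mathbb E'$ for expectation over these episodes.

We have $\mathbb E'[\gamma_kZ\mid x_0]=\frac12\mathbb E'[W_k(n\tau)\mid x_0]$. Thus $\mathbb E'\hat e_A$ is the mean of $\mathbb E'[W_k(n\tau)\mid x_0]/(\theta\tau)$ under the probability measure $\mathbf 1\{k<n,\ x_k\in A\}\,d\pi(x_0)/\mu(A)$ on pairs $(x_0,k)$. Let $\varrho_A$ be the mean of $\zeta(x_k)+\bar\zeta(x_k)+\Xi(x_0)$ under the same measure. By (C.3), $e_0$ varies by at most $C\kappa E$ on $A$. Together with (C.8), this gives
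$$
|\mathbb E'\hat e_A-e_0(x)|\le C\kappa H+C\varrho_A\quad(x\in A),\qquad
\sum_A\mu(A)\varrho_A^2\le CR^p\|\zeta\|_Q^2. \tag{C.10}
$$
The second bound follows from Jensen's inequality, (C.5), and (C.9).

Given $x_0$ and all signs, $Z$ has second moment at most $p\varsigma^2/\nu+CI^2\le C(H^2+\Xi^2)$. Given $x_0$, the sum $\sum_k\gamma_k\mathbf 1_A(x_k)$ has second moment $\sum_k\mathbf 1_A(x_k)$. Since $\mu(A)\ge c\tau^p$ and $s\le H$,
$$
\sum_A\mu(A)\,\mathbb E'|\hat e_A-\mathbb E'\hat e_A|^2
\le\frac{C|\pi|}{N\tau^{p+2}}\,K\int(H^2+\Xi^2)\,d\pi
\le CR^p\bigl(s^2+\|\zeta\|_Q^2\bigr). \tag{C.11}
$$

**Step 6: inactive cells.** Call a cell with center $z$ *spanned* if $f_0(z)=\sum_{i\ge1}w_if_i(z)$ for some admissible $w$. By (C.3), the same weights give $|g_0(z)-\sum_iw_ig_i(z)|\le(p+2)C_1E(z)$. A spanned but inactive cell therefore has $\bar\zeta>H$. On every inactive cell, then,
$$
|\tilde f-f_0|\le H+\zeta\le H\,\mathbf 1\{\text{not spanned}\}+\bar\zeta+\zeta. \tag{C.12}
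$$

We bound the chance of not being spanned by the maximal-volume argument used for barycentric spanners (Awerbuch and Kleinberg, 2008). Among any $m+1$ points of $\mathbb R^p$, choose a simplex of maximal volume within their affine hull. Every point has barycentric coordinates in $[-1,1]$, since otherwise an exchange would increase the volume. Hence at most $p+1$ points fail to be admissible combinations of the others.

If $u_0$ is uniform on $\mathcal U$, the vectors $f_0(z),\ldots,f_m(z)$ are independent and identically distributed. By exchangeability, each cell fails to be spanned with probability at most $(p+1)/(m+1)\le(p+1)s^2/H^2$.

Combine this with (C.5) and (C.10)–(C.12). Take expectations, average over $u_0$, and use (C.2) to bound $\zeta$. For a constant $C_2$ independent of $\kappa$,
$$
\frac1{|\mathcal U|}\sum_{u_0}\mathbb E\,\Phi_{C_2\kappa H}(\tilde f-f_0)^2\le C\bigl(\mathcal E_H(g)^2+s^2\bigr).
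$$
Define $g'_{u_0}$ by fitting $\tilde f$ with threshold $C_2\kappa H$ and slack $s$. The asserted error bound follows from (A.1).

**Step 7: cost.** Since $m\le2H^2/s^2$, Lemma A.2 bounds the cost of Step 1 by the logarithmic term of (C.1). An episode of Step 5 costs at most $\varsigma^2/H^2+C\bar cK$, and $H^2K\le H^2/\lambda\le H$. The $N|\mathcal U|$ such episodes therefore cost at most the other term of (C.1). ∎

*Proof of the upper bound in Theorem 3.1.* Put $\lambda_0=c\ell$ and $H_0=\lambda_0^\beta$, and take $\varepsilon$ small enough that $\lambda_0\le R_0$. Partition $[0,R]^q$ into equal cubes with side in $[\lambda_0/2,\lambda_0]$. Let $\mathcal U$ consist of a fixed tensor pattern of $(r+1)^q$ interior nodes in each cube. Thus $|\mathcal U|\asymp(R/\lambda_0)^q$, and $\mathcal U$ is a singleton when $q=0$.

It suffices to obtain $\mathcal E_{H_0}(g)\le H_0$. The mean squared error over $Q\times\mathcal U$ is then at most $4H_0^2$. Polynomial interpolation in $u$ within each cube gives a uniformly bounded estimator with risk at most $CH_0^2$. This is at most $h^2/2$ when $c$ is small.

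If $q=0$ or $S<p+3$, apply Lemma A.2 with $s=H=H_0$ to every $u\in\mathcal U$. The cost is at most $C(R/\ell)^d(\bar c+\varsigma^2h^{-2}\ell^{-2})$, which is at most $C\varsigma^2\mathcal N$ for small $\varepsilon$.

Otherwise put $\Lambda=(2C_0)^2$, and fix an allowed $\kappa$ with $C_0\kappa\le\Lambda^{-\beta}$. Define
$$
\lambda_j=\Lambda^j\lambda_0,\qquad H_j=\lambda_j^\beta,\qquad s_j=\Lambda^{-j/2}H_0,
$$
and let $J$ be the largest index with $\lambda_J\le R_0$. Obtain $g^{(J)}$ from Lemma A.2 with parameters $(H_J,s_J)$ at every $u\in\mathcal U$. For $j=J,\ldots,1$, obtain $g^{(j-1)}$ from $g^{(j)}$ by Proposition C.1 with parameters $(H_j,s_j)$. Then
$$
\mathcal E_{H_{j-1}}(g^{(j-1)})\le C_0\bigl(\mathcal E_{H_j}(g^{(j)})+s_j\bigr).
$$
Since $C_0^js_j=2^{-j}H_0$, we get $\mathcal E_{H_0}(g^{(0)})\le C_0^Js_J+\sum_{j=1}^JC_0^js_j=H_0$.

Because $q\ge1$, we have $|\mathcal U|\ge R_0/\lambda_0$. The bracket in (C.1) at round $j$ is therefore at most $C\Lambda^j|\mathcal U|/\min\{S,R_0/\lambda_0\}$. Also, $s_j^{-2}\lambda_j^{-p-2}=\Lambda^{-j(p+1)}H_0^{-2}\lambda_0^{-p-2}$ and $H_j\le\Lambda^j\lambda_0$. The rounds together cost at most
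$$
C\mathcal N\sum_{j=1}^J(\varsigma^2+\bar cH_j)\Lambda^{-jp}\le C\mathcal N(\varsigma^2+\bar cJ\lambda_0).
$$
Here $J\lambda_0\to0$ as $\varepsilon\to0$. Since $\lambda_J>R_0/\Lambda$, initialization costs at most $|\mathcal U|\log(1/h)$ times a factor independent of $\varepsilon$ and $S$. This is $o(\mathcal N)$ uniformly in $S$. The total is thus at most $C\varsigma^2\mathcal N$ for small $\varepsilon$.

Finally, replace each group of simultaneous readouts by readouts at distinct times within a window of length $w$ ending at the same instant. Each mean moves by at most $w$, and the number of readouts has a deterministic bound. By the Gaussian divergence formula and Pinsker's inequality, the law of the record converges in total variation as $w\to0$, uniformly in $F$. The loss is bounded, so the risk is at most $h^2$ for small $w$. ∎

## Appendix D. Proof of the Lower Bound

We use Assouad's reduction (Yu, 1997) in the adaptive form employed by Yuan and Liu. For $\omega\in\{0,1\}^N$, let $\omega^{(j)}$ be $\omega$ with bit $j$ flipped.

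**Lemma D.1.** *Suppose the squared distance between fields $F_\omega$ and $F_{\omega'}$ is at least $\delta^2\operatorname{Ham}(\omega,\omega')/N$. For a given reset, input, and readout time, let $\Delta_j$ be the difference of the readout means under $\omega$ and $\omega^{(j)}$. If always $\sum_j|\Delta_j|^2\le\Upsilon$, then every procedure with budget $B\le N\varsigma^2/(2\Upsilon)$ has worst-case risk at least $\delta^2/16$.*

*Proof.* There are at most $B$ readouts. Given the past readouts and the procedure's random seed, the commands up to the next readout are the same in every world. The chain rule for divergence therefore gives
$$
\sum_j\operatorname{KL}(P_\omega\|P_{\omega^{(j)}})\le\frac{B\Upsilon}{2\varsigma^2}\le\frac N4 .
$$
By the Pinsker and Jensen inequalities, the average of $\operatorname{TV}(P_\omega,P_{\omega^{(j)}})$ over $\omega$ and $j$ is at most $1/2$. Every estimate of $\omega$ then has average Hamming error at least $N/4$. Replacing $\widehat F$ by the nearest $F_{\hat\omega}$ at most doubles its distance from the truth, which proves the claim. ∎

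*Proof of the lower bound in Theorem 3.1.* If $q=0$, switching has no effect and we take $S=1$. Fix a smooth $4$-periodic function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[0,2]$ and $\chi(3)=0$. Call $\{4i\le x_1\le4i+R_0\}$ a *slab* when $[4i,4i+R_0]\subseteq[0,R]$. These intervals have total length at least $R/5$.

For small $\lambda\le R_0$, pack the parts of the slabs in $[0,R]^d$ with regular arrays of cubes of side $\lambda$. There are $N\ge c(R/\lambda)^d$ cubes, with lower corners $z_j$. A *layer* is the set of cubes sharing an $x_1$-interval.

Fix a nonzero smooth $\psi$, compactly supported in $(0,1)^d$ and odd under $z_1\mapsto1-z_1$. With $\mathbf e_1$ the first unit vector, set
$$
F_\omega(z)=\Bigl[v_0\chi(x_1)+a\lambda^\beta\sum_j(2\omega_j-1)\psi\Bigl(\frac{z-z_j}\lambda\Bigr)\Bigr]\mathbf e_1 .
$$
Choose $v_0$ and then $a$ small, depending only on $p,q,\beta$. Then each $F_\omega$ belongs to the unit Hölder class, and its speed in the slabs is at least $v_0/2$. The separation condition of Lemma D.1 holds with $\delta^2=c\lambda^{2\beta}$.

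Fix $\omega$, a reset, a measurable input, and a readout time. Only $x_1$ moves. It is nondecreasing and cannot cross $3+4\mathbb Z$, so it meets at most one slab. All worlds agree before it does so. Let $T_j$ be the time that the state–input path under $\omega$ spends in the open cube $j$.

The trajectories under $\omega$ and $\omega^{(j)}$ both leave the slab within time $2/v_0$ of entering it. Until both have left, Gronwall's inequality bounds their distance by $C\lambda^\beta T_j\le C\lambda^{\beta+1}$. For small $\lambda$, both are on the plateau $\chi=1$ when the later one leaves. Afterwards they are time shifts of one solution of $\dot x_1=v_0\chi(x_1)$. Its speed is maximal on the plateau, so their distance never exceeds its value at that moment. Hence $|\Delta_j|\le C\lambda^\beta T_j$.

The times $T_j$ in one layer sum to at most $2\lambda/v_0$. Therefore
$$
\sum_{j\in\text{layer}}|\Delta_j|^2\le C\lambda^{2\beta+2}. \tag{D.1}
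$$
A slab has at most $R_0/\lambda$ layers.

Now suppose a layer is crossed completely, before the readout, under a constant input. The transverse coordinates are fixed during the crossing, so at most one of its cubes is met. Write $z_\perp$ for their rescaled values in that cube. The crossing time is
$$
\lambda\int_0^1\frac{dt}{v_0\pm a\lambda^\beta\psi(t,z_\perp)} .
$$
As Yuan and Liu observed, the substitution $t\mapsto1-t$ shows that such an integral does not depend on the sign. The two trajectories leave the layer together and agree thereafter. Thus $\Delta_j=0$ for every cube of this layer.

With at most $S$ input pieces, a contributing layer must therefore contain the state in its interior at the reset, at a switch, or at the readout. There are at most $S+1$ such layers. By (D.1), Lemma D.1 applies with
$$
\Upsilon=C\lambda^{2\beta+2}\min\{S,R_0/\lambda\}.
$$
Take $\lambda=C'\ell$ with $C'$ large enough that $\delta^2/16>h^2$. Risk $h^2$ then requires $B>N\varsigma^2/(2\Upsilon)\ge c\varsigma^2\mathcal N$. ∎

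## Appendix E. Proof of the Position-Readout Theorem

Constants may now depend on all the fixed parameters of Theorem 5.1. Let $\Pi$ be the projection onto the ball of radius $\sqrt{p_0}+M$ in $\mathbb R^{p_0}$.

**Upper bound.** The field $F=(\Pi v,f)$ generates the true motion for one unit of time after any reset. It belongs to $\mathcal F^1_{L',L'}$ with $L'=1+L+\sqrt{p_0}+2M$. We apply Appendices A and C to $F$, with $\beta=1$ and $R=1$. Their episodes last at most $1/L'$ in physical time. Only the state readouts need to be replaced.

Starting from $x=(y,v)$, hold an input $u$ for physical time $t_0$, and define
$$
O_u(x)=\Bigl(y,\frac{y(t_0)-y}{t_0}\Bigr)=x+\Bigl(0,\frac1{t_0}\int_0^{t_0}(t_0-t)f(x(t),u)\,dt\Bigr).
$$
The map $O_u-\mathrm{id}$ is bounded by $Mt_0/2$ and has Lipschitz constant at most $\frac12Lt_0\exp((1+L)t_0)$. Given $\kappa\le1/2$, choose $t_0$ so that both are at most $\kappa$. Two position readouts measure $O_u$ at the current state, with centered Gaussian noise of bounded covariance and at bounded cost. Immediately after a reset, one readout suffices.

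*Replacement for Lemma A.2.* Since $r=0$, there is one node per cube. Move it by at most $Ct$ so that its distance from $\partial Q$ is at least $t$. Then $X(t)\in Q$, and the bias remains $O(t)$. Let $\Pi_Q$ be the projection onto $Q$. Starting from $\xi_0=X(0)$, iterate
$$
\xi_i=\Pi_Q\bigl(\xi_{i-1}+\widehat O_u(X(t))-\widehat O_u(\xi_{i-1})\bigr),\qquad i=1,\ldots,i_*.
$$
Each hat denotes an average of $2^i$ fresh measurements. Those of $O_u(\xi_{i-1})$ use a reset to $\xi_{i-1}$. Every episode has the constant input $u$.

We have $|\xi_i-X(t)|\le\frac12|\xi_{i-1}-X(t)|+|G_i|$, where $G_i$ is centered Gaussian of scale at most $C_\kappa2^{-i/2}$. The triangle inequality for the sub-Gaussian norm shows that $|\xi_{i_*}-X(t)|$ has sub-Gaussian norm at most $C_\kappa2^{-i_*/2}$. Estimate the field by $(\xi_{i_*}-X(0))/t$. Then (A.2) holds for some $i_*$ with $2^{i_*}\le C_\kappa\log(\mathrm eH/s)/(H\lambda)^2$. Lemma A.2 follows, with a larger constant in the cost.

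*Replacement for Step 5.* Append one piece with a fixed input $u_*$, for which Step 3 left room. Let $Z$ be a single measurement of $O_{u_*}(X(n\tau))$ minus $Y(n\tau)$. Flipping $\gamma_k$ changes the mean of $Z$ by $W_k(n\tau)$ plus a term of norm at most
$$
\kappa|X^+(n\tau)-X^-(n\tau)|\le\kappa\bigl(|\delta(n\tau)|+|W_k(n\tau)|\bigr)\le C\tau(\kappa E(x_k)+I).
$$
Here we used $\lambda=H$. Thus (C.8) and (C.10) hold for the new readings, with constants independent of $\kappa$.

The conditional second moment of $Z$ is now at most $C_\kappa$. Multiplying $N$ by $\lceil C_\kappa/H^2\rceil$ restores (C.11). Each episode has bounded cost because $c_{\rm s}=0$. Proposition C.1 therefore holds with $\varsigma^2+\bar cH$ in (C.1) replaced by a constant. The iteration of Appendix C gives the upper bound.

**Lower bound.** We conjugate free motion by local changes of coordinates. Schötz and Siebel (2026) use a related conjugation for first-order equations.

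Let $1/(2\lambda)$ be a large integer. Partition $\{(y,v,u)\in[0,1]^d:v_1\ge1/2\}$ into $N=\lambda^{-d}/2$ cubes of side $\lambda$, with lower corners $z_j$. Fix a nonzero smooth $\psi$ compactly supported in $(0,1)^d$ and a small constant $0<a\le1/8$. Write $\partial=v\cdot\nabla_y$, and define
$$
G_\omega=a\lambda^3\sum_j\omega_j\psi\Bigl(\frac{z-z_j}\lambda\Bigr),\qquad
\Theta_\omega(y,v,u)=(y+G_\omega\mathbf e_1,\ v+\partial G_\omega\,\mathbf e_1,\ u).
$$
Since $\|D\Theta_\omega-\mathrm{Id}\|\le Ca\lambda$, the map $\Theta_\omega$ is a diffeomorphism. It maps each cube onto itself and is the identity near cube boundaries and outside the cubes. Set
$$
f_\omega=\bigl((\partial^2G_\omega)\circ\Theta_\omega^{-1}\bigr)\mathbf e_1-a\min\{1,(y_1-2)_+\}\,\Pi v .
$$
For small $a$, this force is $L$-Lipschitz and bounded by $M$. Direct differentiation shows that, under a constant input and while $y_1\le2$, its trajectories are the images under $\Theta_\omega$ of the free motions $(y+tv,v,u)$.

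Flipping bit $j$ changes the force only in cube $j$, and by at most $C\lambda$. The squared $L^2$ norm of the change is at least $c\lambda^{d+2}$. Indeed, $\|(v^0\cdot\nabla_y)^2\psi\|_{L^2}>0$ for every fixed $v^0\ne0$, because $\psi$ is nonzero and compactly supported. This norm is bounded below on the compact set $\{v^0\in[0,1]^{p_0}:v^0_1\ge1/2\}$. Within a cube, $v$ varies by $O(\lambda)$ and the Jacobian of $\Theta_\omega$ is $1+O(\lambda)$. Thus Lemma D.1 applies with $\delta^2=c\lambda^2$.

A reset with $v_1\le1/2$ never meets a perturbation. After any other reset, $v$ stays in $[1/2,1]\times[0,1]^{p_0-1}$ while $y_1\le2$, because the force there vanishes near the boundary of this box. Each $y_1$-layer is therefore crossed in time at most $2\lambda$.

For $2\le y_1\le3$ we have $dv_1/dy_1\ge-a$, so $v_1\ge3/8$. By time $7$, every world has entered $\{y_1\ge3\}$. It stays there and follows $\dot y=v$, $\dot v=-av$, whose flow is $(1+1/a)$-Lipschitz at all times. With $T_j$ as in Appendix D, Gronwall's inequality on $[0,7]$ gives $|\Delta_j|\le C\lambda T_j$ at every readout time. Each layer thus contributes at most $C\lambda^4$ to $\sum_j|\Delta_j|^2$.

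If a layer is crossed completely under a constant input, the trajectories under $\omega$ and $\omega^{(j)}$, for $j$ in that layer, are images of the same free motion. Both coordinate changes are the identity on the exit face. The trajectories therefore leave at the same time with the same position and velocity, and $\Delta_j=0$.

Counting layers as in Appendix D gives $\Upsilon=C\lambda^4\min\{S,1/\lambda\}$, with $S=1$ when $q=0$. Lemma D.1, with noise level $\sigma$ and $\lambda$ a sufficiently large multiple of $\sqrt\varepsilon$, proves the lower bound. ∎
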